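# Auditing the latent state: minimax off-policy evaluation in finite POMDPs with a measurement budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target policy is to be evaluated from one behavior trajectory of length $T$ in a finite partially observed Markov decision process (POMDP). The analyst may measure, or *audit*, the latent state at $m$ time points. Let $\gamma=t_0\zeta$ be the product of the mixing scale and the log policy-overlap scale. Without audits, the minimax squared error is $T^{-2/(2+\gamma)}$, even under latent stationary overlap. We determine the minimax risk for every $m$, optimized over both audit design and estimator. The result holds up to logarithmic factors, for state spaces of logarithmic to small polynomial size. Under latent stationary overlap the risk is

$$\min\bigl\{T^{-2/(2+\gamma)},\ (Tm^{\gamma})^{-1/(1+\gamma)}\bigr\}.$$

For $T^{1/(2+\gamma)}\ll m\ll T$, this is polynomially smaller than both the unaudited rate and $1/m$. The optimal design audits where the logged actions have followed the target policy for a long stretch. Every schedule fixed in advance is polynomially worse in this range. For $\gamma\ge1$, a fixed schedule gains nothing from combining the two data sources. We also find the frontiers with no stationary overlap and with two-sided overlap. With no overlap and $\gamma>1$, about $T^{1/\gamma}$ audits recover the fully observed minimax rate.

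## 1 Introduction

The long-run value of a policy can be estimated at the parametric rate when the Markov state is recorded, the state space is small, and the stationary laws of the target and behavior policies overlap [Liu et al., 2018, Kallus and Uehara, 2022, Liao et al., 2022]. When part of the state is latent, Hu and Wager [2023] show that the minimax squared error is $T^{-\beta}$, where

$$\gamma=t_0\zeta,\qquad \beta=\frac{2}{2+\gamma}.$$

Partial-history importance weighting (PHIW) attains this rate. CausalSmith [2026] shows that the exponent is unchanged by the bound $d_e\le Cd_b$ on the stationary laws of the joint observed–latent state, for any fixed $C>1$. The assumption that gives the parametric rate in the observed case therefore gives no better exponent in the latent case.

Many latent variables can be measured at a cost. A participant can be asked about mood, a stored specimen can be assayed, and a recording can be annotated. Three questions follow. How many measurements close the gap between the two rates? When should they be taken? At what budget does latent overlap begin to help? This paper answers all three.

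We compare *scheduled* audits, whose times are fixed before the experiment, with *triggered* audits, whose times may depend on the data. The minimax risk with $m$ audits is the smaller of $T^{-\beta}$ and the entry below.

| Stationary overlap | Scheduled, $\gamma\le1$ | Scheduled, $\gamma>1$ | Triggered |
|---|---|---|---|
| None | $T^{\gamma-1}m^{-\gamma}$ | $m^{-2/(1+\gamma)}$ | $(Tm^\gamma)^{-1/(1+\gamma)}+T^{-2/(1+\gamma)}$ |
| $d_e\le Cd_b$ | $T^{\gamma-1}m^{-\gamma}$ | $m^{-1}$ | $(Tm^\gamma)^{-1/(1+\gamma)}$ |
| Two-sided | $(Tm^\gamma)^{-1/(1+\gamma)}$ | $(Tm^\gamma)^{-1/(1+\gamma)}$ | $(Tm^\gamma)^{-1/(1+\gamma)}$ |

**Assumption interpretation.** The population model is that of CausalSmith [2026], with a bound $N$ on the number of joint states. We impose no rank condition, observability condition, or lower bound on state probabilities. An audit returns the exact latent state and does not affect the system. The behavior policy is given and cannot be changed.

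**Limitations.** The entries hold up to powers of $\log T$ when $c_0\log T\le N\le T^{\beta/4}$. Our upper bounds for the scheduled entries in the last row, and for audits decided in real time, lose a further factor $N$. Those bounds give the exact exponent when $N=T^{o(1)}$.

The table has three consequences.

1. *The two data sources reinforce each other.* Triggered audits begin to help at $m\approx T^{\beta/2}$, where the squared error is of order $m^{-2}$.
2. *The design changes the exponent.* Take $\gamma=2$ and $m=\sqrt T$. Under one-sided overlap, every schedule leaves the risk at its unaudited order $T^{-1/2}$. The same number of triggered audits gives $T^{-2/3}$, even without overlap.
3. *The two sides of overlap have different uses.* The bound $d_e\le Cd_b$ improves the triggered exponent exactly when $\gamma>1$ and $m$ is polynomially larger than $T^{1/\gamma}$. Adding the reverse bound removes the need for triggering.

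The estimator is PHIW plus an audit-based estimate of its bias. The main step shows that the bias at depth $k$ can be estimated from $n$ audited target-policy paths with squared error about $\alpha^k/n$, where $\alpha=\exp(-1/t_0)$. The main lower bound uses a transient ladder whose rewards exactly cancel the signal in every short observed history.

Sections 2 and 3 cover earlier work and the setup. Section 4 states the general frontier and then its special cases. Section 5 presents the transient ladder, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Related work

The closest results describe the two endpoints. Hu and Wager [2023] and CausalSmith [2026] treat the case without audits. For a fully observed state without stationary overlap and $\gamma>1$, Hu and Wager obtain the rate $T^{-2/(1+\gamma)}$ in strongly regenerative models. Mehrabi and Wager [2025] attain it under geometric mixing, given sufficiently accurate nuisance estimates. Our contribution is the frontier between the endpoints and its dependence on the design. Two of our three hard families adapt the ladder of Hu and Wager and the signed ladder of CausalSmith.

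Other work makes latent states tractable through proxies or coverage of histories and futures [Uehara et al., 2023, Zhang and Jiang, 2024]. Jajoo [2026] and Luo et al. [2026] show limits of such conditions under history-dependent logging. Lee et al. [2023] study learning when all latent states are revealed in hindsight. Xie et al. [2019] note that marginalized importance sampling can weight across steps at which the state is missing. We know of no minimax result for a limited measurement budget.

Auditing is a form of two-phase sampling [Neyman, 1938, Robins et al., 1994]. Yang and Ding [2020] combine a large sample with a validation sample, and Zrnic and Candès [2024] choose which labels to collect. In those problems the inexpensive data and the design typically improve the constant in a $1/m$ variance. Here they change the rate.

The estimator draws on three existing ideas:

- rejection sampling of logged actions [Dudík et al., 2012, Mandel et al., 2016];
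- joining path fragments at common states [Fonteneau et al., 2013, Xie et al., 2019];
- telescoping over depths with fewer samples at deeper levels [Giles, 2008, Glynn and Rhee, 2014].

Multilevel simulation reduces variance by coupling paths of a known kernel. Lemma 3 obtains the needed reduction from independent paths of an unknown kernel. The random relabeling in Theorem 6 follows a device of Foster et al. [2022] and Jia et al. [2024].

## 3 Setup and estimands

Fix $t_0,\zeta>0$. Put $\alpha=\exp(-1/t_0)$ and $L=\exp(\zeta)$, so that $L=\alpha^{-\gamma}$. The joint state is $S_t=(X_t,H_t)\in\mathcal S=\mathcal X\times\mathcal H$, and actions are binary. The behavior policy $b$ and target policy $e$ are known functions of $X_t$. The observed trajectory is $(X_t,A_t,Y_t)_{t<T}$.

**Assumption 1** (Markov kernel). Given the history through $(S_t,A_t)$, the pair $(Y_t,S_{t+1})$ has law $K(\cdot\mid S_t,A_t)$ on $[-1,1]\times\mathcal S$.

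**Assumption 2** (Sequential ignorability). Given the history through $S_t$, the action $A_t$ has law $b(\cdot\mid X_t)$.

**Assumption 3** (Policy overlap). For all $a,x$, we have $e(a\mid x)\le L\,b(a\mid x)$.

**Assumption 4** (Contraction and stationary start). The joint-state kernels $P_b,P_e$ contract total variation distance by the factor $\alpha$. Their stationary laws are $d_b,d_e$, and $S_0\sim d_b$.

**Assumption 5** (Latent stationary overlap). We have $d_e\le Cd_b$. The value $C=\infty$ means that this condition is dropped. Overlap is *two-sided* if also $d_b\le Cd_e$.

**Definition 1** (Target and depth-$k$ values). Write $P=P_e$, and let $g(s)$ be the mean reward at $s$ under $e$. Set

$$\theta=d_eg,\qquad \mu_k=d_bP^k,\qquad \theta_k=\mu_kg.$$

Contraction gives $|\theta-\theta_k|\le2\alpha^k$.

**Definition 2** (Audit procedure). Let $1\le m\le B\le T$. An $(m,B)$-procedure first chooses a *bank* of at most $B$ times, independently of the trajectory. It then sees the observed trajectory and learns $H_t$ at up to $m$ banked times. Each choice may depend on everything seen so far. Finally it outputs $\widehat\theta$. Randomization is allowed.

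For example, $B$ specimens are stored and $m$ of them are assayed. Triggered audits are the case $B=T$, and scheduled audits are the case $B=m$.

**Definition 3** (Minimax risk). Let $R_T(m,B;C,N)$ be the infimum over $(m,B)$-procedures of the supremum of $\mathbb E(\widehat\theta-\theta)^2$. The supremum ranges over all models and policy pairs that satisfy Assumptions 1–5 with $|\mathcal S|\le N$.

Constants $c$ may change from line to line. Unless stated otherwise, they depend only on $t_0,\zeta,C$, as does the threshold beyond which $T$ is large. We write $x\asymp y$ for comparison up to such constants. We write $x\lessapprox y$ if $x\le c(\log T)^\kappa y$ for large $T$ and an absolute constant $\kappa$. We write $x\approx y$ if this holds in both directions.

## 4 Main results

**Definition 4** (Audit frontier). For integers $k\ge0$, put $\nu_k=\min\{m,BL^{-k}\}$. Define

$$\mathfrak r=\min_{k\ge0}\Bigl\{\frac{L^k}{T}+\min\Bigl(\alpha^{2k},\frac{\alpha^k}{\nu_k}\Bigr)\Bigr\},\qquad \mathfrak r_\infty=\mathfrak r+\min\bigl\{T^{-\beta},B^{-2/(1+\gamma)}\bigr\}.$$

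The term $L^k/T$ is the variance of depth-$k$ PHIW. Its bias is either left in place, at cost $\alpha^{2k}$, or estimated, at cost $\alpha^k/\nu_k$. The number $\nu_k$ counts the audits that can be placed after $k$ consecutive target-policy steps. Note that

$$T^{-1}\le\mathfrak r\le\min\{cT^{-\beta},\,2/m\}.\tag{1}$$

**Theorem 1** (Audit frontier). Fix $t_0,\zeta>0$ and $C\in(1,\infty]$. There is a constant $c_0$ such that, uniformly over $1\le m\le B\le T$ and $c_0\log T\le N\le T^{\beta/4}$,

$$R_T(m,B;C,N)\approx\begin{cases}\mathfrak r,&C<\infty,\\ \mathfrak r_\infty,&C=\infty.\end{cases}$$

The attaining design marks step $t$ as *accepted* with probability $\rho_t/L$, where $\rho_t=e(A_t\mid X_t)/b(A_t\mid X_t)$. It audits stretches of accepted steps. Its choices use neither rewards nor earlier audit results, although the lower bound permits both.

Theorems 2–5 assume the same range of $N$.

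**Theorem 2** (Triggered audits). For $C<\infty$,

$$R_T(m,T;C,N)\approx\mathfrak r^{\rm trig}:=\min\bigl\{T^{-\beta},(Tm^\gamma)^{-1/(1+\gamma)}\bigr\}.$$

For $C=\infty$, the risk is $\approx\mathfrak r^{\rm trig}+T^{-2/(1+\gamma)}$.

Thus the parametric exponent requires $m=T^{1-o(1)}$. Without overlap and with $\gamma>1$, the risk reaches its fully observed order at $m=T^{1/\gamma}$.

**Theorem 3** (Scheduled audits). We have $R_T(m,m;C,N)\approx\min\{T^{-\beta},\mathfrak s\}$, where

$$\mathfrak s=\begin{cases}T^{\gamma-1}m^{-\gamma},&\gamma\le1,\\ m^{-1},&\gamma>1,\ C<\infty,\\ m^{-2/(1+\gamma)},&\gamma>1,\ C=\infty.\end{cases}$$

Some measurements cannot be made after the fact. Call a procedure *real-time* if its decision to audit $H_t$ uses only information available before $A_t$.

**Theorem 4** (Real-time audits). A real-time $(m,B)$-procedure attains the upper bound of Theorem 1 multiplied by $N$.

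**Theorem 5** (Two-sided overlap). Restrict the class to two-sided overlap with a fixed $C\in(1,\infty)$. The minimax risk with triggered audits remains $\approx\mathfrak r^{\rm trig}$. A scheduled procedure has risk $\lessapprox N\mathfrak r^{\rm trig}$.

The last theorem shows that some bound on $N$ is necessary. It also answers the fixed-hidden-alphabet question of CausalSmith [2026] when the observed alphabet is unrestricted, as it is in that paper's class.

**Theorem 6** (Large alphabets).

(i) If $N\ge c_0m^2\log T$, then $R_T(m,B;C,N)\asymp T^{-\beta}$ for every $B$ and every fixed $C\in(1,\infty]$.

(ii) Allow no audits, fix $|\mathcal H|=n_H\ge1$, and let $\mathcal X$ be any finite set. With $q=(C-1)/C$, the minimax risk is $\asymp T^{-1}+T^{-\beta}q^{2(1-\beta)}$, uniformly in $n_H$ and $1\le C<\infty$.

## 5 A finite example behind the design gap

All hard instances below have one observed state, $b(1)=1/L$, $e(1)=1$, and rewards in $\{-1,1\}$. Action 0 draws the next state afresh from a fixed law $\pi_0$. Cutting the time axis after each action 0 divides it into *runs*. A run consists of $\ell\ge0$ ones and a closing zero, which may be missing from the last run.

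**Definition 5** (Transient ladder). Let $Q\ge1$ and $q=(C-1)/C$, with $q=1$ if $C=\infty$. The latent states are $0,\dots,Q-1$ and $\dagger$. Put

$$p_j=q\alpha^j\quad(j<Q),\qquad p_Q=0,\qquad h_j=\frac{\Delta(1-p_j)}{p_j-p_{j+1}}.$$

- Action 0 gives a fair reward. It leads to state 0 with probability $q$, and otherwise to $\dagger$.
- Action 1 at state $j$ leads to $j+1$ with probability $p_{j+1}/p_j$, with a fair reward. Otherwise it leads to $\dagger$, with a reward of mean $-h_j$.
- Action 1 at $\dagger$ stays at $\dagger$ and gives a reward of mean $\Delta$.

**Lemma 1** (Exact cancellation). Let $0\le\Delta\le(1-\alpha)q\alpha^{Q-1}/4$. With a stationary start, the transient ladder satisfies Assumptions 1–5 and has $\theta=\Delta$. For a run with $\ell$ ones started from $\pi_0$:

(i) The rewards are independent. The last $(\ell-Q)_+$ rewards under action 1 have mean $\Delta$, and all others are fair.

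(ii) For every reward vector, the Kullback–Leibler divergence from the posterior of the latent path under parameter 0 to its posterior under $\Delta$ is at most $c\Delta^2\sum_{j<\min(\ell,Q)}\alpha^{-j}$.

The proof is deferred to Appendix B.

An audit $j$ steps into a run finds the system on the ladder with probability of order $\alpha^j$. The reward shift there is of order $\Delta\alpha^{-j}$. Such an audit therefore carries information of order $\Delta^2\alpha^{-j}$. A triggered design can seek out these times, while a scheduled audit meets one with probability of order $L^{-j}$.

## 6 Discussion and limitations

The frontier gives an exchange rate between logging and measurement. Under latent overlap, a squared error $\varepsilon^2$ with $T^{-1}\le\varepsilon^2\ll T^{-\beta}$ requires about

$$\varepsilon^{-2}\,(T\varepsilon^2)^{-1/\gamma}$$

triggered audits. A longer log thus reduces the number of measurements needed. With a fixed schedule, one-sided overlap and $\gamma\ge1$, the number stays at $\varepsilon^{-2}$ until the log suffices by itself.

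**Limitations.** We have not optimized the logarithmic factors. The frontier is not determined for $T^{\beta/4}<N<c_0m^2\log T$, and we do not prove that the factor $N$ in Theorems 4 and 5 is necessary. Except in Theorem 6(ii), $C$ is held fixed. The choice of depth uses $t_0$. We do not treat noisy audits, or designs that forbid audits at consecutive times.

# Appendices

## A Proofs and auxiliary constructions

Throughout, $T$ is large and $D=\lceil\log^2T\rceil$.

### Upper-bound constructions

Divide the trajectory into blocks of $2D$ steps. Use only the first $D$ steps of each block and the state that follows them. Given the used parts of earlier blocks, the first state of the next block has law within $\alpha^D$ of $d_b$. Hence the used parts are within $T\alpha^D\le T^{-2}$, in total variation, of independent stationary copies.

Our final estimators are clipped to $[-1,1]$, and $\mathfrak r\ge1/T$. We may therefore treat the blocks as independent.

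**Lemma 2** (Target paths from the log). Index time from the start of a block.

(i) For $\ell\le D$, the first $\ell$ steps are all accepted with probability $L^{-\ell}$. Given this event, they form a path of the target policy started from $d_b$.

(ii) For $k<D$, let $\widetilde\theta_k$ be the average of $Y_k\prod_{t\le k}\rho_t$ over all blocks. Then $\mathbb E(\widetilde\theta_k-\theta_k)^2\le cDL^k/T$.

*Proof.* Multiplying the behavior law of a path by $\prod_{t<\ell}\rho_t/L$ gives $L^{-\ell}$ times its target law. This proves (i) and shows that the score in (ii) has mean $\theta_k$. Its second moment is at most $L^{k+1}\mathbb E\prod_{t\le k}\rho_t=L^{k+1}$. ∎

**Definition 6** (Stitched values). Consider a chain whose clock runs down from $J\le2D$ to 0. It moves from clock $j$ to clock $j-1$ by a kernel $P_j$ that contracts total variation by $\alpha$. At clock 0, in state $s$, it emits a reward in $[-1,1]$ with mean $g(s)$.

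Fix sets $G_j\subseteq\mathcal S$ and integers $n_j(s)\ge D^2$ for $s\in G_j$. From each $s\in G_j$, start $n_j(s)$ paths at clock $j$. All paths are independent. Define $V_0,V_1,\dots,V_J$ in order as follows.

- The *read-out* of a path $(s_j,\dots,s_0,Y)$ is $V_i(s_i)$ for the largest $i<j$ with $s_i\in G_i$. If there is no such $i$, it is $Y$.
- For $s\in G_j$, $V_j(s)$ is the average read-out of the paths started there.
- For $s\notin G_j$, put $V_j(s)=P_jV_{j-1}(s)$, with the convention $P_0V_{-1}=g$.

The last clause is used only in the analysis. Read-outs, and values on $G_j$, are computed from the paths alone.

**Lemma 3** (Stitching noise decays). Suppose $P_j(x,G_{j-1}^c)\le\alpha(1+1/(2D))$ for all $x$ and $j\ge1$. Put $\xi_j=V_j-P_jV_{j-1}$, which vanishes off $G_j$.

(i) The variables $\xi_j(s)$ are centered and uncorrelated, and $\mathbb E\xi_j(s)^2\le c\alpha^j/n_j(s)$ for $s\in G_j$.

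(ii) For all $x,y$, we have $\mathbb E(V_j(x)-V_j(y))^2\le c\alpha^j$.

(iii) Take a further independent path from clock $j$ with initial law $\mu$. Let its *score* be $V_j(s_j)$ if $s_j\in G_j$, and its read-out otherwise. Given the earlier paths, the score has mean $\mu V_j$. Its expected conditional variance is at most $c\alpha^j$.

*Proof.* Condition on the paths started at clocks below $j$, and take a new path from $(x,j)$. The sequence

$$P_jV_{j-1}(x),\ V_{j-1}(s_{j-1}),\ \dots,\ V_0(s_0),\ Y,$$

stopped at the read-out, is a martingale, because $V_i=P_iV_{i-1}$ off $G_i$. The read-out thus has conditional mean $P_jV_{j-1}(x)$. Independence of the paths now shows that the $\xi_j(s)$ are centered and uncorrelated.

Let $v_j$ be the maximum over $x$ of the expected conditional variance of this read-out. Then $\mathbb E\xi_j(s)^2\le v_j/n_j(s)$. Put

$$\omega_j=\max_{x,y}\mathbb E(V_j(x)-V_j(y))^2,\qquad\omega_{-1}=1.$$

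The martingale takes its step to clock $i$ only if the path has missed $G_{j-1},\dots,G_{i+1}$. This has probability at most $3\alpha^{j-1-i}$. The path is independent of $V_i$, so the expected squared increment, given that the step occurs, is at most $\omega_i$. Here $i=-1$ denotes the reward. Therefore

$$v_j\le3\sum_{i=-1}^{j-1}\alpha^{j-1-i}\omega_i.\tag{2}$$

Unrolling the definition of $\xi_j$ gives

$$V_j=P_j\cdots P_1g+\sum_{i\le j}P_j\cdots P_{i+1}\,\xi_i.\tag{3}$$

Two rows of $P_j\cdots P_{i+1}$ differ by at most $2\alpha^{j-i}$ in $\ell^1$. By orthogonality,

$$\omega_j\le4\alpha^{2j}+4D^{-2}\sum_{i\le j}\alpha^{2(j-i)}v_i.\tag{4}$$

Let $v^*=\max_j\alpha^{-j}v_j<\infty$. By (4), $\omega_j\le4\alpha^{2j}+cD^{-2}v^*\alpha^j$. Substituting in (2) and using $J\le2D$ gives $v^*\le c+cv^*/D$. Hence $v^*\le c$ for large $T$, which proves (i) and (ii). The expected conditional variance in (iii) is at most $\omega_j+v_j$. ∎

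A *batch of length $\ell$* consists of $n$ independent target-policy paths of $\ell$ steps, started from $d_b$, with joint states visible.

**Lemma 4** (Contrast estimators). Let $0\le r\le D-2$ and $ND^4\le n\le T$. Each estimator below uses at most $5D$ independent batches of length at most $r+2$. Each bound holds with probability at least $0.9$.

(a) The difference $\theta_{r+1}-\theta_r$ can be estimated with squared error at most $cD\alpha^r/n$.

(b) If $C<\infty$, then $\theta-\theta_r$ can be estimated with squared error at most $c\alpha^r(D/n+D^4N^2/n^2)$.

(c) Both estimators have versions that use only the last two states and the last reward of each path, with squared error at most $cD^3N\alpha^r/n$. Under two-sided overlap, this version of (b) needs only batches of length one.

*Proof.*

*Step 1. Coverage.* Discarding the first $i$ steps of a batch gives paths with initial law $\mu_i$. At each clock $j$ we use one or two batches, with initial laws specified below. Let $n_j(s)$ count the paths that start at $s$, and put $G_j=\{s:n_j(s)\ge D^2\}$. This set is nonempty because $n\ge ND^4$.

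Let $\lambda$ be an initial law used at clock $j$. If $n\lambda(s)\ge2D^2$, the Chernoff bound gives $n_j(s)\ge n\lambda(s)/2$ except with probability $\exp(-D^2/4)$. So, with probability $1-o(1)$, for all such $j$ and $\lambda$,

$$\lambda(G_j^c)\le\epsilon:=\frac{2D^2N}{n}\le\frac2{D^2},\qquad \lambda(s)\le\frac{2n_j(s)}n\quad(s\in G_j).\tag{5}$$

Condition on initial states that satisfy (5). The continuations are independent paths, as in Definition 6. It suffices to bound the conditional mean squared error and apply Markov's inequality.

*Step 2. Part (a).* Take $J=r$ and $P_j=P$. At clock $j$, use the initial laws $\mu_{r-j}$ and $\mu_{r+1-j}$. The corresponding batches have lengths $r+1$ and $r+2$. The law $\mu_{r-j}P$ is used at clock $j-1$, so

$$P(x,G_{j-1}^c)\le\alpha+\mu_{r-j}P(G_{j-1}^c)\le\alpha+\epsilon.\tag{6}$$

Lemma 3 therefore applies.

Take two more batches, with initial laws $\mu_1$ and $\mu_0$ at clock $r$. Output the difference of their mean scores. By Lemma 3(iii), this differs from $(\mu_1-\mu_0)V_r$ by at most $c\alpha^r/n$ in mean square. By (3),

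$$(\mu_1-\mu_0)V_r=\theta_{r+1}-\theta_r+\sum_{j\le r}\delta_j\xi_j,\qquad\delta_j=\mu_{r+1-j}-\mu_{r-j}.$$

Contraction gives $\|\delta_j\|_1\le2\alpha^{r-j}$, and (5) gives $|\delta_j(s)|\le2n_j(s)/n$ on $G_j$. Hence

$$\mathbb E\Bigl(\sum_j\delta_j\xi_j\Bigr)^2\le c\sum_j\alpha^j\sum_{s\in G_j}\frac{\delta_j(s)^2}{n_j(s)}\le\frac cn\sum_j\alpha^j\|\delta_j\|_1\le\frac{cD\alpha^r}{n}.\tag{7}$$

*Step 3. Part (b).* Take $J=2D$. Use the initial law $\mu_0$ at every clock, and also $\mu_{r-j}$ at clocks $j\le r$. Fix $x_j\in G_j$. Let $\Pi_j$ be the deterministic kernel that fixes $G_j$ and sends its complement to $x_j$. Set

$$P_j=P\quad(j\le r),\qquad P_j=P\Pi_{j-1}\quad(j>r).$$

These kernels contract by $\alpha$. For $j>r$, a path enters $G_{j-1}$ at once, so a single projected target step determines its read-out. For $j\le r$, inequality (6) holds. Lemma 3 again applies.

Output $V_J(x_J)$ minus the mean score of a fresh batch with initial law $\mu_0$ at clock $r$. By Lemma 3(ii) and (iii), this differs from $d_eV_J-\mu_0V_r$ by at most $c\alpha^{2D}+c\alpha^r/n\le c\alpha^r/n$ in mean square.

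Put $\widetilde d_j=d_eP_J\cdots P_{j+1}$. For $j>r$,

$$\widetilde d_{j-1}-d_e=(\widetilde d_j-d_e)P_j+(d_e\Pi_{j-1}-d_e).\tag{8}$$

The last term has $\ell^1$ norm at most $2C\epsilon$, by overlap and (5). For $j\le r$ it is absent. Thus $\|\widetilde d_j-d_e\|_1\le c\epsilon\alpha^{(r-j)_+}$.

Now let $\delta_j=d_e-\mu_{r-j}$ for $j\le r$, and $\delta_j=d_e$ for $j>r$. By (3),

$$d_eV_J-\mu_0V_r-(\theta-\theta_r)=(\widetilde d_0-d_e)g+\sum_j\delta_j\xi_j+\sum_j(\widetilde d_j-d_e)\xi_j.$$

The first term is at most $c\epsilon\alpha^r$ in absolute value. The second obeys (7), because $\|\delta_j\|_1\le2\alpha^{(r-j)_+}$ and $|\delta_j(s)|\le2Cn_j(s)/n$ on $G_j$. The third has second moment at most

$$c\epsilon^2\sum_j\alpha^{2(r-j)_++j}\le c\epsilon^2\alpha^r.$$

This proves (b).

*Step 4. Part (c).* In either construction, use $P_j=P\Pi_{j-1}$ at every clock $j\ge1$. Project the initial states of the fresh batches by $\Pi_r$. Each path is now needed for only one step beyond its initial state, so we end it there. The contributions of the fresh batches and of $V_J(x_J)$ are bounded as before.

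Expansion (3) expresses the remaining contrast as $\widetilde\delta_0g+\sum_j\widetilde\delta_j\xi_j$. Here $\widetilde\delta_j$ is defined like $\delta_j$, using the projected flows. The estimand is $\delta_0g$. Applying recursion (8) to each flow, and using contraction, gives

$$\|\widetilde\delta_j-\delta_j\|_1\le c\epsilon,\qquad\|\widetilde\delta_j\|_1\le2\alpha^{(r-j)_+}.$$

The squared bias is thus at most $c\min(\epsilon,\alpha^r)^2\le c\epsilon\alpha^r$. On $G_j$ we have $|\widetilde\delta_j(s)|\le c\epsilon\,n_j(s)$. The calculation in (7) then bounds the variance by $cD\epsilon\alpha^r$, as required.

Under two-sided overlap, $\mu_i\le Cd_eP^i=Cd_e\le C^2\mu_0$. Then (5) for $\mu_0$ implies (5) for every $\mu_i$, up to the factor $C^2$. The batches with initial laws $\mu_{r-j}$ can therefore be omitted. ∎

### Lower-bound constructions

We use Le Cam's inequality. If two experiments have values $0$ and $\theta$, every estimator has risk at least $\theta^2(1-\mathrm{TV})/4$ under one of them.

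**Lemma 5** (Reduction to runs). Take two models in the class, of the form described at the start of Section 5. Suppose they have the same state dynamics and have values $0$ and $\theta$. Let $a,u_0,\dots,u_Q\ge0$. Suppose that, for every run with $\ell$ ones and at most $D$ time points:

- the divergence between the two laws of its rewards is at most $a\mathbf 1\{\ell\ge Q\}$;
- for every reward vector, the divergence between the two posteriors of its latent path is at most $\sum_{j\le Q}u_j\mathbf 1\{\ell\ge j\}$.

Both divergences have the first model as their first argument. If

$$aTL^{-Q}+\sum_{j\le Q}(j+1)u_j\nu_j\le1/8,\tag{9}$$

then every $(m,B)$-procedure has risk at least $c\theta^2$ under one of the models.

*Proof.* Since $d_b=d_bP_b\ge(1-1/L)\pi_0$, the risk under a stationary start is at least $1-1/L$ times the risk under the start $\pi_0$. We use the latter. Given the actions, the runs are then independent. Their latent paths remain independent given the rewards.

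Give the procedure more information: an audit *opens* its run and reveals that run's entire latent path. Condition on the actions and on the procedure's randomness. By the chain rule, the divergence between the transcripts is the sum of the reward divergences of all runs, plus the expected sum of the posterior divergences of the opened runs.

The expected number of runs with at least $Q$ ones is at most $TL^{-Q}$. If time $t$ lies in a run with at least $j\ge1$ ones, then some string of $j$ ones contains $t$ or ends at $t-1$. This has probability at most $(j+1)L^{-j}$. The bank is independent of the actions. So, for every $j\ge0$, the expected number of opened runs with at least $j$ ones is at most

$$\min\{m,(j+1)BL^{-j}\}\le(j+1)\nu_j.$$

Some run has more than $D$ time points with probability at most $TL^{-D}=o(1)$. By Pinsker's and Jensen's inequalities, the transcripts are within $o(1)+1/4$ in total variation. Le Cam's inequality completes the proof. ∎

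**Definition 7** (Recurrent ladders). The latent states are $(j,\sigma)\in\{0,\dots,Q\}\times\{-1,1\}$, with $Q\ge1$. Put $w_j=(1-\alpha)\alpha^j/(1-\alpha^{Q+1})$.

Under action 1, a state with $j<Q$ moves to $(j+1,\sigma)$ with probability $\alpha$. Otherwise, and always from depth $Q$, it moves to depth 0 with a fresh sign of mean $\eta$. Given the state path, rewards are independent with mean $h\sigma\mathbf 1\{j=Q\}$.

- The *plain* ladder has $\eta=1$, and $\pi_0$ is the point mass at $(0,1)$.
- The *signed* ladder has $\eta=(C-1)/C$ and $\pi_0(j,\sigma)=w_j/2$.

These adapt the constructions of Hu and Wager [2023] and CausalSmith [2026], respectively.

**Lemma 6** (Information in the recurrent ladders). With a stationary start, both ladders satisfy Assumptions 1–4 and have $\theta=h\eta w_Q\ge h\eta(1-\alpha)\alpha^Q$. The signed ladder has two-sided overlap.

Compare amplitude 0 with amplitude $0<h\le1/(4D)$. The two divergence conditions of Lemma 5 hold with $a=cD^4h^2\alpha^{2Q}$ and a single nonzero $u_j=cD^3h^2\alpha^Q$. Its index is $j=Q$ for the plain ladder and $j=0$ for the signed ladder.

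*Proof.* The action-1 rows share a component of mass $1-\alpha$, and the action-0 rows coincide. This gives contraction. The stationarity equations give $d_e(j,\sigma)=w_j(1+\sigma\eta)/2$. For the signed ladder they give $d_b(j,\sigma)=w_j(1+\sigma\eta L^{-j-1})/2$. Thus $d_e/d_b\in[1-\eta,1+\eta]\subseteq[1/C,C]$.

Consider a run with at most $D$ time points, and let $\pi$ be the prior of its latent path $z$. Relative to fair rewards, the likelihood is

$$f_z(y)=\prod_t\bigl(1+hy_t\sigma_t\mathbf 1\{j_t=Q\}\bigr)\in[3/4,4/3].$$

It equals 1 unless $z$ visits depth $Q$, which has probability at most $D\alpha^Q$. In all cases, $|f_z-1|\le2hD$.

Write $\bar f=\mathbb E_\pi f_z$, so that $|\bar f-1|\le2hD^2\alpha^Q$. Suppose the run has fewer than $Q$ ones. The plain ladder then cannot reach depth $Q$, so $f_z=1$. The signed ladder reaches depth $Q$ at most once, carrying its initial fair sign, so $\bar f=1$.

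We use the inequality

$$x-1-\log x\le(x-1)^2/x\qquad(x>0).\tag{10}$$

It bounds the reward divergence by $2\max_y(\bar f-1)^2$. The two posteriors are $\pi$ and $\pi f_z/\bar f$. By (10), their divergence is at most

$$c\,\mathrm{Var}_\pi(f_z)\le c\,\mathbb E_\pi(f_z-1)^2\le cD^3h^2\alpha^Q.$$

For the plain ladder it vanishes when $\ell<Q$. ∎

## B Proofs of the main results

*Proof of Lemma 1.* The bound on $\Delta$ gives $h_j\le1/4$. It also gives $Q\Delta\le1/4$, since $Q\alpha^{Q-1}\le1/(1-\alpha)$.

Each action-1 row puts mass at least $1-\alpha$ on $\dagger$, and the action-0 rows coincide. Both policy kernels therefore contract by $\alpha$. The law $d_e$ is the point mass at $\dagger$, so $\theta=\Delta$. The mass $x=1-d_b(\dagger)$ satisfies $x\le(1-1/L)q+x/L$. Hence $x\le q$, which is Assumption 5.

Put $\ell'=\min(\ell,Q)$, and number the steps of the run from 0. The latent path is determined by the step $\tau$ at which it leaves the ladder. Write $\tau=-1$ if it starts at $\dagger$, and $\tau=\infty$ if it does not leave under action 1. The prior is

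$$\pi(-1)=1-q,\qquad\pi(j)=p_j-p_{j+1}\quad(0\le j<\ell'),\qquad\pi(\infty)=p_{\ell'}.$$

Relative to fair rewards, the likelihood is $f_\tau(y)\prod_{Q\le j<\ell}(1+\Delta y_j)$, where $f_\infty=1$ and

$$f_\tau(y)=(1-h_\tau y_\tau)\prod_{\tau<j<\ell'}(1+\Delta y_j).$$

The first factor is omitted for $\tau=-1$. With the same convention, define

$$F_i=\sum_{\tau<i}\pi(\tau)(1-h_\tau y_\tau)\prod_{\tau<j<i}(1+\Delta y_j).$$

We claim that $F_i=1-p_i$ for $0\le i\le\ell'$. This holds at $i=0$. By the definition of $h_i$,

$$F_{i+1}=(1-p_i)(1+\Delta y_i)+(p_i-p_{i+1})(1-h_iy_i)=1-p_{i+1}.$$

Consequently $\sum_\tau\pi(\tau)f_\tau(y)=1$ for every $y$. This proves (i).

The two posteriors are $\pi$ and $\pi f$. We have $f_\tau\ge1/2$ and $|f_\tau-1|\le2h_\tau+2\ell'\Delta$, with $h_{-1}=h_\infty=0$. By (10), their divergence is at most

$$c\sum_{j<\ell'}\pi(j)h_j^2+c\ell'^2\Delta^2\le c\Delta^2\sum_{j<\ell'}\alpha^{-j}.$$

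The last step uses $\pi(j)\ge(1-\alpha)q\alpha^j$ and $\ell'^2\le c\sum_{j<\ell'}\alpha^{-j}$. ∎

*Proof of Theorem 1.*

*Step 1. Budgets and amplification.* Bank the first $B$ times. Suppose we need the contrasts of Lemma 4 at no more than $D$ levels $r\le D-2$, each with $\nu_r\ge cT^{\beta/2}$. At level $r$, take $n=\lfloor\nu_r/D^5\rfloor$. Since $N\le T^{\beta/4}$, we have $n\ge ND^4$ and $N^2\lessapprox n$.

To form a batch of length $\ell$, set aside $\lceil2nL^\ell\rceil$ banked blocks. Audit the first $n$ of them whose first $\ell$ steps are accepted. By Lemma 2 and the Chernoff bound, this yields a batch except with probability $\exp(-n/4)$. If any of its batches fails, a contrast estimator returns 0.

Compute each contrast $D$ times on disjoint blocks and take the median. There are at most $5D^3$ batches in all. Each uses at most $2Dn$ audits and $6DnL^{r+2}$ banked times. Since $n\le m/D^5$ and $nL^r\le B/D^5$, both budgets are met for large $T$.

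Each copy meets its bound with probability at least $0.8$. By Hoeffding's inequality, outside an event of probability at most $T^{-2}$, every median has squared error

$$\lessapprox\alpha^r/\nu_r.\tag{11}$$

The final estimate is clipped to $[-1,1]$, so the exceptional event adds at most $4T^{-2}$ to its risk.

*Step 2. Upper bound for $C<\infty$.* Let $k$ attain the minimum defining $\mathfrak r$. By (1), $k=O(\log T)$.

If $\alpha^{2k}\le\alpha^k/\nu_k$, use $\widetilde\theta_k$. Its risk is $\lessapprox L^k/T+\alpha^{2k}=\mathfrak r$.

Otherwise $\nu_k>\alpha^{-k}$, and

$$\nu_k^{-2}\le\alpha^k/\nu_k\le\mathfrak r\le cT^{-\beta}.$$

Step 1 therefore applies. Add the median estimate of $\theta-\theta_k$ to $\widetilde\theta_k$. By Lemma 2 and (11), the risk is $\lessapprox L^k/T+\alpha^k/\nu_k=\mathfrak r$.

*Step 3. Upper bound for $C=\infty$.* Keep the same $k$. The first case of Step 2 does not use overlap. If $\mathfrak r_\infty\ge T^{-\beta}$, PHIW at the depth that minimizes $L^j/T+\alpha^{2j}$ suffices. We may thus assume

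$$\mathfrak r_\infty<T^{-\beta},\qquad\alpha^k/\nu_k\le\mathfrak r,\qquad B^{-2/(1+\gamma)}\le\mathfrak r_\infty.$$

Let $k'$ be the least integer with $\alpha^{2k'}\le\mathfrak r_\infty$. Then $k'=O(\log T)$. If $k'\le k$, use $\widetilde\theta_k$. Otherwise, for $k\le r<k'$, we claim that

$$\frac{\alpha^r}{\nu_r}=\max\Bigl\{\frac{\alpha^r}{m},\frac{\alpha^{(1-\gamma)r}}{B}\Bigr\}\le\mathfrak r_\infty.$$

The first entry is nonincreasing in $r$, and so is the second if $\gamma\le1$. If $\gamma>1$, then $\alpha^{2r}>\mathfrak r_\infty$ bounds the second entry by $\mathfrak r_\infty^{(1-\gamma)/2}\mathfrak r_\infty^{(1+\gamma)/2}=\mathfrak r_\infty$. This proves the claim.

The claim also gives $\nu_r\ge\mathfrak r_\infty^{-1/2}\ge T^{\beta/2}$, so Step 1 applies. Add to $\widetilde\theta_k$ the median estimates of $\theta_{r+1}-\theta_r$ for $k\le r<k'$. The sum estimates $\theta_{k'}$, and $(\theta-\theta_{k'})^2\le4\mathfrak r_\infty$. By (11), the risk is $\lessapprox\mathfrak r_\infty$.

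*Step 4. Lower bound $\mathfrak r$.* Let $Q\ge1$ be the least integer with $L^Q>T\mathfrak r/2$. Then $Q=O(\log T)$, so the transient ladder has at most $N$ states if $c_0$ is large. For every $j<Q$,

$$\min\{\alpha^{2j},\alpha^j/\nu_j\}\ge\mathfrak r/2.\tag{12}$$

For $j\ge1$, this follows from $L^j/T\le\mathfrak r/2$ and Definition 4. For $j=0$, it follows from (1).

Compare the transient ladders with parameters 0 and $\Delta=\sqrt{\mathfrak r}/D^2$. Inequality (12) at $j=Q-1$ shows that Lemma 1 applies. A reward of mean $\Delta$ contributes divergence $-\frac12\log(1-\Delta^2)\le\Delta^2$. In Lemma 5 we may therefore take

$$a=D\Delta^2,\qquad u_j=c\Delta^2\alpha^{-j}\quad(j<Q),\qquad u_Q=0.$$

By (12), the left side of (9) is at most $2D^{-3}+cQ^2D^{-4}=o(1)$. The minimax risk is thus at least $c\mathfrak r/D^4$, for finite or infinite $C$.

*Step 5. Additional lower bound for $C=\infty$.* Put $\mathfrak z=\min\{T^{-\beta},B^{-2/(1+\gamma)}\}$, and let $Q\ge1$ be least with $\alpha^{2Q}\le\mathfrak z$. Then $Q=O(\log T)$, $\alpha^{2Q}\ge\alpha^2\mathfrak z$, and

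$$T\alpha^{2Q}L^{-Q}\le1,\qquad B\alpha^QL^{-Q}\le1.$$

Use the plain ladder with $h=D^{-3}$. By Lemma 6, the left side of (9) is $O(D^{-2})$. The minimax risk is therefore at least $c\mathfrak z/D^6$. Together with Step 4, this gives the lower bound $\mathfrak r_\infty$. ∎

*Proof of Theorem 2.* For $B=T$, we have $\alpha^k/\nu_k=\max\{\alpha^k/m,\alpha^kL^k/T\}$. The second entry is at most $L^k/T$. Hence

$$\mathfrak r\asymp\mathfrak r':=\min_k\{L^k/T+\min(\alpha^{2k},\alpha^k/m)\}.$$

Balancing the two branches gives $\alpha^{(2+\gamma)k}\asymp1/T$ and $\alpha^{(1+\gamma)k}\asymp m/T$. The resulting values are $T^{-\beta}$ and $(Tm^\gamma)^{-1/(1+\gamma)}$. Finally, $T^{-2/(1+\gamma)}\le T^{-\beta}$, which gives the case $C=\infty$. ∎

*Proof of Theorem 3.* For $B=m$, the audited branch is $\min_k\{L^k/T+\alpha^{(1-\gamma)k}/m\}$. If $\gamma\ge1$, the minimum is at $k=0$ and is $\asymp1/m$. If $\gamma<1$, balancing at $\alpha^k\asymp m/T$ gives $T^{\gamma-1}m^{-\gamma}$.

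For $C=\infty$ we add $\min\{T^{-\beta},m^{-2/(1+\gamma)}\}$. This term dominates when $\gamma>1$. When $\gamma\le1$, it does not change the order. Indeed, if $m\le T^{(1+\gamma)/(2+\gamma)}$, then already $\mathfrak r\asymp T^{-\beta}$. For larger $m$,

$$m^{\gamma-2/(1+\gamma)}=m^{-(2+\gamma)(1-\gamma)/(1+\gamma)}\le T^{\gamma-1}.\qquad∎$$

*Proof of Theorem 4.* Use Lemma 4(c) in Steps 1–3 of the proof of Theorem 1. This multiplies (11) by $N$.

Consider a block assigned to a batch of length $\ell$. Audit position $\ell-1$ if the preceding $\ell-1$ steps were accepted. Audit position $\ell$ if the next step is also accepted. Both decisions are made in real time.

The number of blocks audited for one batch is binomial with mean at most $3nL$. Stop auditing the batch after $Dn$ such blocks. The Chernoff bound shows that this cap is reached with probability at most $2^{-Dn}$. The budget count and the amplification are unchanged. ∎

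*Proof of Theorem 5.* The triggered upper bound follows from Theorem 2.

For the scheduled upper bound, use PHIW if $m\le T^{\beta/2}$. Otherwise audit the first $m$ times and choose $k\ge0$ with $\alpha^{(1+\gamma)k}\asymp m/T$. Estimate $\theta-\theta_k$ by the length-one version of Lemma 4(c). The count in Step 1 of the proof of Theorem 1 now permits $n=\lfloor m/D^5\rfloor$. The risk is $\lessapprox L^k/T+N\alpha^k/m\lessapprox N\mathfrak r^{\rm trig}$.

For the lower bound, recall that $\mathfrak r'\asymp\mathfrak r^{\rm trig}$. Let $Q\ge1$ be least with $L^Q>T\mathfrak r'/2$. As in (12),

$$\min\{\alpha^{2(Q-1)},\alpha^{Q-1}/m\}\ge\mathfrak r'/2.$$

Use the signed ladder with $h=\sqrt{\mathfrak r'}\,\alpha^{-Q}D^{-3}\le cD^{-3}$. By Lemma 6, the left side of (9) is at most

$$cD^{-2}\bigl(\mathfrak r'TL^{-Q}+\mathfrak r'm\alpha^{-Q}\bigr)=O(D^{-2}).$$

The minimax risk is therefore at least $c\mathfrak r'/D^6$. ∎

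*Proof of Theorem 6.* The upper bounds need no audits. Under Assumptions 1–4, PHIW has risk at most $cT^{-\beta}$ [Hu and Wager, 2023, Theorem 2.1 and its corollary]. Under Assumptions 1–5, a calibrated depth gives risk at most $c(T^{-1}+T^{-\beta}q^{2(1-\beta)})$, with $c$ independent of $C$ and the alphabets [CausalSmith, 2026, Theorem 1].

Rewards that are independent coin flips give the lower bound $c/T$. This suffices when $Tq^2<1$. Otherwise, let $Q\ge1$ be least with $\alpha^{(2+\gamma)Q}\le1/(Tq^2)$, and put $\Delta=(1-\alpha)q\alpha^Q/4$. Then

$$\Delta^2\ge cT^{-\beta}q^{2(1-\beta)},$$

with $c$ independent of $C$. Compare the transient ladders with parameters 0 and $\Delta$, started from $\pi_0$ as in Lemma 5. By Lemma 1(i), the divergence between their action–reward laws is at most $TL^{-Q}\Delta^2\le1/16$.

Identify the ladder states with $\mathbb Z_{Q+1}$. At each time, attach to the ladder state $Z_t$ an independent uniform index $I_t\in\{1,\dots,4m^2\}$. For a key $\phi\in\mathbb Z_{Q+1}^{4m^2}$, label the resulting state $(I_t,Z_t+\phi_{I_t})$. Each key defines a model with the same value, contraction and overlap, and with $4m^2(Q+1)$ states.

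Draw the key uniformly at random. An audit at a new time sees a fresh uniform index. Unless that index has appeared in an earlier audit, the second coordinate is also uniform and independent of everything seen so far. An index repeats among $m$ audits with probability at most $1/8$.

Under each hypothesis, the transcript is therefore within $1/8$ in total variation of one whose audits return independent uniform labels. The two mixtures are within $1/4+\sqrt{1/32}<1/2$ of each other. Le Cam's inequality gives risk at least $c\Delta^2$, which proves (i).

For (ii), take $m=T$ and make the whole label the observed state. Add an irrelevant latent coordinate that is independent and uniform on $n_H$ values at each time. The same lower bound applies. ∎

## References

CausalSmith. Latent stationary overlap and minimax off-policy evaluation in finite POMDPs. Manuscript, September 2026.

M. Dudík, D. Erhan, J. Langford, and L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*, 2012.

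R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208, 2013.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A, 2014.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51(4):1561–1585, 2023.

P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

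N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 70(6), 2022.

J. N. Lee, A. Agarwal, C. Dann, and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.

P. Liao, Z. Qi, R. Wan, P. Klasnja, and S. A. Murphy. Batch policy learning in average reward Markov decision processes. *Annals of Statistics*, 50(6):3364–3387, 2022.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

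M. Mehrabi and S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2025.

J. Neyman. Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, 33, 1938.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.

T. Xie, Y. Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.

S. Yang and P. Ding. Combining multiple observational data sources to estimate causal effects. *Journal of the American Statistical Association*, 115, 2020.

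Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*, 2024.

T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.
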